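# Banker Mirror Descent with Fixed-Term Loans: Near-Optimal Bandit Regret under Adaptive Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banker-OMD framework of Huang, Dai and Huang (2023) makes mirror descent robust to delayed feedback. Its regret is $\tilde O(\sqrt{C_1C_2}(\sqrt T+\sqrt D))$, where $T$ is the horizon, $D$ the total delay, $C_1$ the radius of the regularizer and $C_2$ the total variance of the loss estimator. Under a second-moment condition, we replace $C_2$ in the delay term by the variance in a single direction, which is often a constant. The new term is tight up to logarithms. It holds even when the adversary decides online which feedback to withhold, after seeing the actions and their outcomes.

For $n$-dimensional adversarial linear bandits with such delays, we obtain the near-minimax rate $\tilde O(n\sqrt T+\sqrt{nD})$, and $\tilde O(\sqrt{nT}+\sqrt D)$ on the Euclidean ball. For $K$ arms, a separate argument removes all superfluous logarithms. It gives $O(L(\sqrt{KT}+\sqrt{D\log K}))$ for the delayed scale-free problem of Huang et al., with losses of unknown magnitude $L$. This is optimal up to a constant.

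## 1 Introduction

An adversarial bandit learner usually has to act again before it hears how its earlier actions turned out. Huang, Dai and Huang (2023) gave a general way to adapt online mirror descent (OMD) to this situation. Their main theorem (Theorem 4.6) bounds the regret of any $(C_1,C_2)$-regular scheme by

$$O\Big(\sqrt{C_1C_2}\,\big(\sqrt T+\sqrt{D\log D}\big)\Big).\tag{1}$$

The constant $C_2$ measures the price of bandit feedback and typically grows with the dimension. Because it also multiplies $D$, the resulting delay terms are polynomially suboptimal.

Van der Hoeven et al. (2023) later separated the two costs for delays that are fixed before the game. In that case the errors of the missing estimates are independent and centered, so they largely cancel. But a waiting time often depends on the action and on its outcome: a purchase is confirmed sooner than its absence. The missing estimates then form a biased sample, and the cancellation fails.

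***Can a general mirror descent framework attain the optimal cost of delay when the adversary chooses which feedback to withhold?***

We show that it can, up to logarithmic factors.

### 1.1 Our Contribution

We introduce Term-Banker, a variant of Banker-OMD that processes feedback in blocks on a fixed schedule. Our main result (Theorem 4.4) splits $C_2$ into a cost $C_{\rm b}$ per block and a cost $C_{\rm r}$ per report, and bounds the regret by

$$O\Big(\sqrt{C_1C_{\rm b}T}\,\log T+\sqrt{C_1C_{\rm r}}\,\big(\sqrt T+\sqrt{\mathbb E[D]\log T}\big)\Big).$$

For a known horizon and oblivious delays, (1) is the special case $(C_{\rm b},C_{\rm r})=(0,C_2)$. The gain comes from Lemma 4.2, a one-step condition under which the dimension enters only $C_{\rm b}$, even for adaptive delays. For multi-armed bandits (MAB) and linear bandits it gives $C_{\rm r}=O(1)$. Proposition 7.2 shows that the term $\sqrt{C_1C_{\rm r}\mathbb E[D]}$ is necessary up to logarithms.

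| Problem | Huang et al. (2023) | This paper |
|---|---|---|
| MAB | $O(\sqrt{KT}+\sqrt{KD\log D})$ | $O(\sqrt{KT}+\sqrt{D\log K})$ |
| Scale-free MAB | $\tilde O(L\sqrt{K(T+D)})$ | $O(L(\sqrt{KT}+\sqrt{D\log K}))$ |
| Linear bandits | $\tilde O(n^{3/2}\sqrt T+n^2\sqrt D)$ | $\tilde O(n\sqrt T+\sqrt{nD})$ |

The first two rows use a direct argument that avoids the logarithms of the general theorem. All three bounds hold for adaptive delays, with $\mathbb E[D]$ in place of $D$, with one exception. Signed losses of unknown scale, chosen by an adaptive adversary, cost a further $O(L\sqrt{\mathbb E[D]}\log T)$.

### 1.2 Related Work

**Delayed MAB.** For oblivious delays and losses in $[0,1]$, Zimmert and Seldin (2020) match the $\Omega(\sqrt{KT}+\sqrt{D\log K})$ lower bound of Cesa-Bianchi et al. (2016). Van der Hoeven and Cesa-Bianchi (2022) treat arm-dependent delays fixed in advance.

**Scale-free MAB.** The non-delayed problem is studied by Hadiji and Stoltz (2020), Putta and Agrawal (2022), and Chen and Zhang (2024), who attain the optimal rate. With delays, we know of no earlier improvement on Huang et al.

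**Delayed linear bandits.** Ito et al. (2020) prove that $\sqrt{n(n+d)T}$ is the optimal rate, up to logarithms, for a known constant delay $d$. For arbitrary oblivious delays and Euclidean norm bounds, van der Hoeven et al. (2023) obtain $\tilde O(n^{3/2}\sqrt T+\sqrt D)$ on general convex bodies, plus terms in the maximum delay. Ryabchenko et al. (2026) obtain a $\sqrt D$ delay term for convex losses, with a $T^{3/4}$ main term. Schlisselberg et al. (2026) allow action- and loss-dependent delays when the losses are stochastic. For adversarial losses and action-dependent delays, the best earlier bound we know is that of Huang et al. (see their Appendix A.3).

## 2 Problem Setup: Bandits with Adaptive Delays

There are $T\ge3$ rounds. In round $t$ the adversary picks a loss $\ell_t$, knowing the whole past. The learner draws an action $A_t$, which generates a *report*. The adversary sees both and then delivers any subset of the undelivered reports, labelled by their rounds. Report $s$ is delivered at the end of round $s+d_s$. By convention, everything is delivered by the end of round $T$. Losses or delays are *oblivious* if they are fixed before the game.

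The pseudo-regret is
$$\mathfrak R_T=\sup_u\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u)\big),$$
where $u$ ranges over the actions.

Let $\mathfrak d_t=|\{s<t:s+d_s\ge t\}|$ and $\mathfrak D_t=\sum_{s\le t}\mathfrak d_s$. The learner knows both at the start of round $t$. The total delay $D=\mathfrak D_T=\sum_sd_s$ is random and unknown.

Rounds $s<t$ *overlap* if $s+d_s\ge t$. Since $\mathfrak D_t$ counts the overlapping pairs in $[t]$,

$$\text{pairwise overlapping rounds in }[t]\text{ number at most }1+\sqrt{2\mathfrak D_t}.\tag{2}$$

In particular, $\mathfrak d_t\le\sqrt{2\mathfrak D_t}$.

We write $\mathbb E_t$ for expectation given everything that precedes the randomization of round $t$, including $\ell_t$ and the undelivered reports. A sequence is *predictable* if this information determines its $t$-th term. A random set of rounds is predictable if its indicator sequence is.

## 3 Mirror Descent Schemes and Banker-OMD

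A *scheme* consists of a compact convex set $\mathcal X$, a continuous convex regularizer $\Psi$, a point $x_0\in\mathcal X$, and a sampling rule. We assume that $\Psi$ is differentiable at $x_0$ and at every minimizer over $\mathcal X$ of $\Psi$ plus a linear function. Iterates are always such minimizers. The Bregman divergence is $D_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$.

Given $x_t$, the sampling rule draws an action with expected loss $\langle\ell_t,x_t\rangle$ and converts the report into an estimate $\hat\ell_t$. We set
$$g_t(y)=\langle\hat\ell_t,x_t-y\rangle$$
and require $\mathbb E_tg_t(y)=\langle\ell_t,x_t-y\rangle$. The regret against $\mathcal X$ is then $\mathfrak R_T(\mathcal X)=\sup_{y\in\mathcal X}\mathbb E\sum_tg_t(y)$.

The $(C_1,C_2)$-regularity of Huang et al. implies, for all $\sigma>0$,

$$\sup_{y\in\mathcal X}D_\Psi(y,x_0)\le C_1,\qquad \mathbb E_t\sup_{y\in\mathcal X}\big\{g_t(y)-\sigma D_\Psi(y,x_t)\big\}\le\frac{C_2}\sigma.\tag{3}$$

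In their analysis, round $t$ borrows the term $\sigma D_\Psi(y,x_t)$ from a common fund. When its report arrives, the round returns the loan and pays the second supremum in (3). We keep this accounting idea. The loss in (1) arises because each report is settled alone, so each faces its own worst-case $y$.

## 4 Term-Banker for Adaptively Delayed Feedback

### 4.1 Settling Reports Together

For sets of rounds $M\subseteq W$, define

$$\Gamma_\sigma(W,M)=\sup_{y\in\mathcal X}\Big\{\sum_{s\in M}g_s(y)-\sigma\sum_{s\in W}D_\Psi(y,x_s)\Big\}.$$

This is the cost of settling the reports in $M$ against the loans of all rounds in $W$. The adversary controls $M$, so we need a bound that is uniform over subsets.

**Definition 4.1.** Let $C_1,C_{\rm r}>0$ and $C_{\rm b}\ge0$. A scheme is *$(C_1,C_{\rm b},C_{\rm r})$-block-regular* if $D_\Psi(\cdot,x_0)\le C_1$ on $\mathcal X$ and, for all predictable iterates, every predictable set $W$ and every constant $\sigma>0$,

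$$\mathbb E\max_{M\subseteq W}\Big\{\Gamma_\sigma(W,M)-\frac{C_{\rm r}|M|}{\sigma}\Big\}\le\Pr(W\ne\emptyset)\Big(\frac{C_{\rm b}}\sigma+\frac{\sigma C_1}T\Big).\tag{4}$$

The next lemma reduces (4) to a calculation about one round.

**Lemma 4.2.** Suppose that $D_\Psi(\cdot,x_0)\le C_1$. Let $v$ be any map from $\mathcal X$ to the unit ball of $\mathbb R^m$. Suppose that there are random vectors $\xi_t\in\mathbb R^m$, determined by the end of round $t$, such that for all $y\in\mathcal X$,

$$g_t(y)\le|\langle\xi_t,v(y)\rangle|,\qquad \mathbb E_t\langle\xi_t,v(y)\rangle^2\le V\,D_\Psi(y,x_t),\qquad \mathbb E_t\,\xi_t\xi_t^\top\preceq\kappa I.$$

Then the scheme is block-regular with

$$C_{\rm r}=\frac V2,\qquad C_{\rm b}=\frac{Vm}2\ln\Big(1+\frac{\kappa T^2}{VC_1}\Big).$$

The constant $V$ concerns one comparator at a time, whereas (3) has a supremum inside the expectation. This is the difference between the operator norm and the trace of a covariance matrix, familiar from robust mean estimation (Lugosi and Mendelson, 2021). The lemma requires neither bounded estimators nor slowly changing iterates.

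### 4.2 Formal Framework: Term-Banker

Let $J=\lceil\log_2T\rceil$. The algorithm runs in epochs, each with a scale $B>0$ specified below. In an epoch that starts at round $t_0+1$, the *blocks of level* $j\in\{0,\dots,J\}$ are the sets
$$\{t_0+(i-1)2^j+1,\dots,t_0+i2^j\},\qquad i\ge1,$$
intersected with the epoch. The $i$-th block is *due* at the end of round $t_0+(i+1)2^j-1$. If $\tau_j(s)$ is the due date of the level-$j$ block containing $s$, then

$$2^j-1\le\tau_j(s)-s\le2^{j+1}-2.\tag{5}$$

Every round takes one loan at each level, with longer loans being smaller:
$$\sigma_0=B,\qquad \sigma_j=\frac{B}{J2^j}\quad(1\le j\le J).$$
We write $\sigma_W=\sigma_j$ for a block $W$ of level $j$.

> **Algorithm 1: Term-Banker (one epoch)**
>
> Initialize the function $F\leftarrow3B\,D_\Psi(\cdot,x_0)$. In each round $t$ of the epoch:
>
> 1. Choose $x_t\in\arg\min_{\mathcal X}F$ and draw $A_t$ by the sampling rule.
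> 2. *Borrow:* set $F\leftarrow F-\big(\sum_{j=0}^J\sigma_j\big)D_\Psi(\cdot,x_t)$.
> 3. Receive the reports delivered in this round.
> 4. *Settle:* for each block $W$ now due, let $M_W$ be the rounds of $W$ whose reports are delivered and not yet used. Set
> $$F\leftarrow F+\sigma_W\sum_{s\in W}D_\Psi(\cdot,x_s)-\sum_{s\in M_W}g_s.$$

The function $F$ is always a multiple of $\Psi$ plus an affine function, so Step 1 is an ordinary mirror step. Loans are repaid on schedule whether or not the feedback has arrived. A report that misses one due date waits for the next level.

For the analysis, suppose that the epoch ends at round $t_1$. We treat all its outstanding reports as delivered in Step 3 of round $t_1$, and then settle the remaining blocks in order of due date. This changes no action.

**Lemma 4.3.** On every sample path, an epoch $E$ ending at round $t_1$ satisfies, for all $y\in\mathcal X$,

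$$\sum_{s\in E}g_s(y)\le3B\,D_\Psi(y,x_0)+\sum_W\Gamma_{\sigma_W}(W,M_W),\qquad \sum_W\frac{|M_W|}{\sigma_W}\le\frac{T+2J\mathfrak D_{t_1}}B.$$

### 4.3 Choosing the Scales

Define
$$Q_t=(C_{\rm r}+J^2C_{\rm b})T+JC_{\rm r}\mathfrak D_t.$$
Epoch $k$ is the interval $E_k=\{t:\lceil\log_2Q_t\rceil=k\}$, and it uses $B=\sqrt{2^k/C_1}$. Reports from earlier epochs are ignored. No advance knowledge of the delays is needed.

**Theorem 4.4 (Main Theorem).** For every $(C_1,C_{\rm b},C_{\rm r})$-block-regular scheme, and against adaptive losses and delays, Term-Banker satisfies

$$\mathfrak R_T(\mathcal X)\le40\sqrt{C_1\Big((C_{\rm r}+J^2C_{\rm b})\,T+JC_{\rm r}\,\mathbb E[D]\Big)}.$$

If the delays are oblivious, the same bound holds with $(C_{\rm b},C_{\rm r})=(0,C_2)$ for every scheme satisfying (3).

**Remark 4.5.** The second statement recovers (1), because $T+D\log T=O(T+D\log(D+2))$. Under Lemma 4.2, the first statement gives
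$$\tilde O\big(\sqrt{C_1VmT}\big)+O\big(\sqrt{C_1V\,\mathbb E[D]\log T}\big),$$
so the factor $m$ does not multiply the delay.

The proofs for this section are in Appendix A.

## 5 Application 0: Delayed Adversarial MAB

Let there be $K\ge2$ arms, with $\ell_t\in[0,1]^K$. Negative entropy with importance weighting satisfies Lemma 4.2 with $C_1=\ln K$, $V=4$ and $m=O(K\log(KT))$; see Appendix B.1.

**Corollary 5.1.** Under adaptive delays, Term-Banker with negative entropy has
$$\mathfrak R_T=\tilde O(\sqrt{KT})+O\big(\sqrt{\mathbb E[D]\log K\log T}\big).$$

On the simplex, the extra logarithms can be removed. We combine the hybrid regularizer of Zimmert and Seldin (2020) with the delay-adapted estimator of Jin et al. (2022).

> **Algorithm 2: Base($Q$)**
>
> Let $\alpha=\sqrt{Q/K}$, $\beta=\sqrt Q/\ln K$ and $f(z)=-2\alpha\sqrt z+\beta z\ln z$. Maintain a vector $\theta$, initially zero, and the minimizer $x$ of $\langle\theta,x\rangle+\sum_if(x_i)$ over the simplex.
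>
> 1. When called in round $s$, set $x_s=x$ and draw $A_s\sim x_s$.
> 2. Process reports one at a time as they arrive. For report $s$ with $i=A_s$, add $h_s=\ell_{s,i}/\max\{x_{s,i},x_i\}$ to $\theta_i$ and recompute $x$.

**Lemma 5.2.** Suppose that Base($Q$) is called on a set of rounds $S$, where each call is decided before that round's arm is drawn. Let $N$ be the number of overlapping pairs in $S$. If $K|S|+N\ln K\le Q$ always holds, then for every arm $u$, under adaptive losses and delays,

$$\mathbb E\sum_{s\in S}(\ell_{s,A_s}-\ell_{s,u})\le5\sqrt Q\,\Pr(S\neq\emptyset).$$

The proof (Appendix B.2) charges the cost of delay to overlapping rounds that play the same arm. Similar pair terms appear in György and Joulani (2021). Here each charge is bounded through the sampling probability of the *later* round, which is why adaptive delays do no harm.

## 6 Application I: Delayed Scale-Free MAB

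Now let $\ell_t\in[-L,L]^K$ for an unknown $L$. As in earlier scale-free algorithms (Hadiji and Stoltz, 2020; Chen and Zhang, 2024), we clip the losses and add uniform exploration.

Adaptive delays create a further difficulty: the adversary can hide the large gains of a rarely played arm. We therefore replay arms whose reports are outstanding. Schlisselberg et al. (2026) use a related replay step for stochastic losses.

> **Algorithm 3: Scale-free MAB with delays**
>
> In round $t$, let $\hat L_t$ be the largest absolute loss reported so far, rounded up to an integer power of two. Set $\hat L_t=0$ if no nonzero loss has been reported. Let $\hat Q_t$ be $Kt+\mathfrak D_t\ln K$, rounded up in the same way. Put $\gamma_t=\min\{1/2,\sqrt{K/t}\}$ and $\eta_t=1/\sqrt{8(1+\mathfrak D_t)}$. Do exactly one of the following.
>
> 1. With probability $\gamma_t$, play a uniformly random arm.
> 2. With probability $\eta_t\mathfrak d_t$, replay the arm of a uniformly random outstanding round.
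> 3. Otherwise, call the copy of Base($\hat Q_t$) indexed by $(\hat L_t,\hat Q_t)$. On delivery, give that copy the loss $(1+\bar\ell_{t,A_t}/\hat L_t)/2$, where $\bar\ell_t$ is $\ell_t$ clipped to $[-\hat L_t,\hat L_t]$. If $\hat L_t=0$, play any arm instead.

By (2), $\eta_t\mathfrak d_t\le1/2$, so these probabilities are valid.

**Theorem 6.1.** Without knowing $L$, $T$ or $D$, Algorithm 3 satisfies

$$\mathfrak R_T=O\Big(L\big(\sqrt{KT}+\sqrt{\mathbb E[D]\log K}\big)\Big)$$

in each of the following cases:

- (a) The losses have arbitrary signs, and losses and delays are oblivious.
- (b) The losses are nonnegative, and losses and delays are adaptive.

For signed losses and an adaptive adversary, the bound holds with an additional term $O(L\sqrt{\mathbb E[D]}\log T)$.

**Remark 6.2.** Case (a) is the setting of Theorems 6.1 and 6.3 of Huang et al. The lower bound of Cesa-Bianchi et al. (2016) applies even when $L$ is known, so our rate is optimal up to a constant.

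The proof is in Appendix C.

## 7 Application II: Delayed Linear Bandits

Let $\mathcal C\subset\mathbb R^n$ be a compact action set, with $|\langle\ell_t,a\rangle|\le1$ for all $a\in\mathcal C$. To test the role of $C_{\rm r}$, we allow erasures. The report equals $\langle\ell_t,A_t\rangle$ with a known probability $q\in(0,1]$, independently of everything else, and is blank otherwise. The usual linear bandit has $q=1$.

**Theorem 7.1.** Under adaptive losses and delays, Term-Banker achieves the following bounds.

(a) For every compact $\mathcal C$,
$$\mathfrak R_T=O\Big(q^{-1/2}\big(n\sqrt T\log^2T+\sqrt{n\,\mathbb E[D]}\,\log T\big)\Big).$$

(b) For the Euclidean unit ball and $q=1$,
$$\mathfrak R_T=O\big(\sqrt{nT}\log^2T+\sqrt{\mathbb E[D]}\,\log T\big).$$

Part (a) uses the lifted log-determinant regularizer of Zimmert and Lattimore (2022); see also Liu, Wei and Zimmert (2023). Part (b) uses a spherical version of the sampling rule of Bubeck, Cesa-Bianchi and Kakade (2012).

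**Proposition 7.2.** Let $\mathcal C=[-1,1]^n$ and $T=nbr$ for positive integers $b,r$. For every learner there is an adversary with $\mathbb E[D]=q(b-1)T/2$ and
$$\mathfrak R_T\ge\sqrt{n\,\mathbb E[D]/q}.$$

**Remark 7.3.** For $q=1$, Proposition 7.2 and the $\Omega(n\sqrt T)$ bound of Dani, Hayes and Kakade (2007) show that part (a) is minimax optimal over action sets, up to logarithms. For general $q$, the scheme has $C_1=\tilde\Theta(n)$ and $C_{\rm r}=1/(2q)$. So the delay term of Theorem 4.4 is tight in both constants, up to logarithms.

The class of losses does not depend on $q$. Hence, under adaptive delays, $C_{\rm r}$ cannot be replaced by a constant of the full-information problem.

The proofs are in Appendix D.

## 8 Conclusion and Future Directions

Settling feedback in blocks removes the total variance of the estimator from the delay term of Banker-OMD, even when delays are chosen adaptively.

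Several limitations remain. Term-Banker is tuned with $T$, and we do not know which of its logarithms are necessary. Theorem 7.1(a) optimizes over second-moment matrices. This is a convex program in $|\mathcal C|$ variables when $\mathcal C$ is finite, but we do not claim efficiency for general convex bodies. Finally, we prove worst-case pseudo-regret bounds only. High-probability bounds, and small-loss bounds like those of Huang et al., are natural next steps.

# Supplementary Materials

## A Technical Details for Term-Banker

### A.1 Proof of Lemma 4.2

We maintain a matrix barrier in the spirit of Batson, Spielman and Srivastava (2012) and its online version by Cohen, Musco and Pachocki (2016). See Goranci et al. (2026) for row sampling with adaptive inputs.

Let $\epsilon=2VC_1/T$ and $U_0=\epsilon I$. For $s\notin W$, put $U_s=U_{s-1}$. For $s\in W$, put

$$H_s=\mathbb E_s\xi_s\xi_s^\top,\quad P_s=U_{s-1}+2H_s,\quad\lambda_s=\xi_s^\top P_s^{-1}\xi_s,\quad U_s=P_s-\frac{\xi_s\xi_s^\top}{1+\lambda_s}.$$

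The matrix $P_s^{-1/2}U_sP_s^{-1/2}$ has eigenvalues $1,\dots,1,1/(1+\lambda_s)$. By induction $U_s\succ0$, and $\det U_s=\det P_s/(1+\lambda_s)$.

Concavity of $\ln\det$ gives
$$\ln\det P_s-\ln\det U_{s-1}\ge2\operatorname{tr}(P_s^{-1}H_s)=2\,\mathbb E_s\lambda_s.$$
Therefore $\ln\det U_s-\ln\det U_{s-1}\ge2\mathbb E_s\lambda_s-\lambda_s$ for $s\in W$. We have $U_T\preceq(\epsilon+2\kappa T)I$, and $U_T=U_0$ if $W$ is empty. Since $W$ is predictable, summing and taking expectations yields

$$\mathbb E\sum_{s\in W}\lambda_s\le\Pr(W\ne\emptyset)\,m\ln\Big(1+\frac{\kappa T^2}{VC_1}\Big).\tag{6}$$

Next, $v(y)^\top U_Tv(y)\ge0$. Together with the variance assumption, this gives, simultaneously for all $y$,

$$\sum_{s\in W}\frac{\langle\xi_s,v(y)\rangle^2}{1+\lambda_s}\le\epsilon+2V\sum_{s\in W}D_\Psi(y,x_s).\tag{7}$$

By the AM–GM inequality,
$$g_s(y)\le\frac\sigma{2V}\cdot\frac{\langle\xi_s,v(y)\rangle^2}{1+\lambda_s}+\frac{V(1+\lambda_s)}{2\sigma}.$$
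Summing over any $M\subseteq W$ and using (7), we get
$$\Gamma_\sigma(W,M)\le\frac{\sigma C_1}T+\frac V{2\sigma}\Big(|M|+\sum_{s\in W}\lambda_s\Big).$$
This holds for all $M$ on every sample path, so (6) implies (4). ∎

### A.2 Proof of Lemma 4.3

Under our convention, report $s$ has delay $d'_s=\min\{d_s,t_1-s\}$, and $\sum_{s\in E}d_s'\le\mathfrak D_{t_1}$. By (5), $\tau_j(s)$ is strictly increasing in $j$, and $\tau_J(s)\ge s+T-1$. So the report is used exactly once, at level
$$j(s)=\min\{j:\tau_j(s)\ge s+d_s'\}.$$

If $j(s)\ge1$, the report missed the previous due date, and (5) gives $d'_s\ge2^{j(s)-1}$. Hence $1/\sigma_{j(s)}\le(1+2Jd_s')/B$ in all cases. Summing over $s$ proves the second claim.

For the first claim, we track $\min_{\mathcal X}F$, which starts at $0$.

*Borrowing does not lower the minimum.* Just after Step 2, by (5), at most $2^{j+1}-1$ loans of level $j$ are open. Their total weight over all levels is less than $B+J\cdot2B/J=3B$. So before Step 2, $F$ equals $c\Psi$ plus an affine function, with $c>\sum_j\sigma_j$. First-order optimality of $x_t$ gives $F(y)\ge F(x_t)+cD_\Psi(y,x_t)$ for all $y\in\mathcal X$. Step 2 therefore preserves the minimum.

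*Settling $W$ lowers the minimum by at most $\Gamma_{\sigma_W}(W,M_W)$.* This follows from the definition of $\Gamma$.

At the end, every loan has been repaid and every report used, so $F=3B\,D_\Psi(\cdot,x_0)-\sum_{s\in E}g_s$. We have shown that this function is at least $-\sum_W\Gamma_{\sigma_W}(W,M_W)$ everywhere on $\mathcal X$. ∎

### A.3 Proof of Theorem 4.4

Fix $k$, so that $B=\sqrt{2^k/C_1}$ is a constant. Index the possibly empty blocks of $E_k$ by their level $j$ and their position $i\le\lceil T/2^j\rceil$. Each block is a predictable set, because $Q_t$ is known at the start of round $t$.

Since $2^J<2T$, we have $\lceil T/2^j\rceil\le2T/2^j$. Thus
$$\sum_W\frac1{\sigma_W}\le\frac{T+2J^2T}B\le\frac{3J^2T}B,\qquad\sum_W\sigma_W\le TB+\sum_{j\ge1}\frac{2TB}{J4^j}\le2TB.$$

Let $Z_W=\Gamma_{\sigma_W}(W,M_W)-C_{\rm r}|M_W|/\sigma_W$. By (4),

$$\mathbb E\sum_WZ_W\le\Pr(E_k\ne\emptyset)\Big(\frac{3J^2C_{\rm b}T}B+2BC_1\Big).\tag{8}$$

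If $E_k$ is nonempty and ends at $t_1$, then
$$3J^2C_{\rm b}T+C_{\rm r}(T+2J\mathfrak D_{t_1})\le3Q_{t_1}\le3\cdot2^k.$$
Lemma 4.3 and (8) now give
$$\mathbb E\sum_{s\in E_k}g_s(y)\le\Pr(E_k\neq\emptyset)\Big(5BC_1+\frac{3\cdot2^k}B\Big)=8\sqrt{C_12^k}\,\Pr(E_k\ne\emptyset).$$

Every nonempty epoch has $2^k\le2Q_T$. Summing over $k$,
$$\mathbb E\sum_{s=1}^Tg_s(y)\le\frac{8\sqrt2}{1-2^{-1/2}}\,\mathbb E\sqrt{C_1Q_T}\le40\sqrt{C_1\mathbb E[Q_T]}.$$
This proves the first statement.

If the delays are oblivious, all the sets $W$ and $M_W$ are deterministic. Also,
$$\Gamma_\sigma(W,M)\le\sum_{s\in M}\sup_y\{g_s(y)-\sigma D_\Psi(y,x_s)\}.$$
So (3) gives $\mathbb EZ_W\le0$ with $C_{\rm r}=C_2$. Then (8) holds with $C_{\rm b}=0$, and the rest of the proof is unchanged. ∎

## B Technical Details for Adversarial MAB

### B.1 Proof of Corollary 5.1

Let $\mathcal X$ be the set of probability vectors with all entries at least $1/(KT)$. Restricting the comparator to $\mathcal X$ costs at most $1$. Take $\Psi(x)=\sum_ix_i\ln x_i$ and uniform $x_0$, so $C_1=\ln K$. Draw $A_t\sim x_t$ and set $g_t(y)=\ell_{t,A_t}(1-y_{A_t}/x_{t,A_t})$.

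We use two coordinates for each pair $(i,h)$ with $i\in[K]$ and integer $0\le h\le\log_2(KT)$:

$$v(y)_{i,h}=\frac{\mathbf 1\{2^{-h-1}<y_i\le2^{-h}\}}{\sqrt{2K}}\,(1,y_i),$$
$$(\xi_t)_{i,h}=\sqrt{2K}\,\mathbf 1\{A_t=i,\ x_{t,i}>2^{-h-1}\}\,(1,-1/x_{t,i}).$$

Suppose that $A_t=i$. Then $\langle\xi_t,v(y)\rangle$ equals either $1-y_i/x_{t,i}$ or $0$. It takes the first value if $y_i\le x_{t,i}$, and the second if $y_i\ge2x_{t,i}$. Hence $g_t(y)\le|\langle\xi_t,v(y)\rangle|$, and

$$\mathbb E_t\langle\xi_t,v(y)\rangle^2\le\sum_{i:\,y_i<2x_{t,i}}\frac{(y_i-x_{t,i})^2}{x_{t,i}}\le4D_\Psi(y,x_t).$$

The last step uses the Taylor bound $D_\Psi(y,x)\ge\sum_i(y_i-x_i)^2/(2\max\{x_i,y_i\})$. Finally, $\|v(y)\|\le1$, and $\|\xi_t\|^2$ is bounded by a polynomial in $KT$. Apply Lemma 4.2 and Theorem 4.4. ∎

### B.2 Proof of Lemma 5.2

Let $x_s^-$ and $x_s^+$ be the values of $x$ just before and just after report $s$ is processed. Write $i=A_s$.

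*One update.* The minimizer is interior, so $f'(x_j)+\theta_j$ has the same value $\nu$ for all $j$. Increasing $\theta_i$ cannot decrease $\nu$, since otherwise every coordinate of $x$ would decrease. So no coordinate $j\ne i$ decreases, and $0\le f'(x^-_{s,i})-f'(x^+_{s,i})\le h_s$. As $f''(z)=\alpha/(2z^{3/2})+\beta/z$ is decreasing,

$$0\le x^-_{s,i}-x^+_{s,i}\le h_s\min\Big\{\frac{2(x^-_{s,i})^{3/2}}\alpha,\ \frac{x^-_{s,i}}\beta\Big\}.\tag{9}$$

*Decomposition.* Apply the be-the-leader inequality in processing order. The range of the regularizer is at most $2\alpha\sqrt K+\beta\ln K=3\sqrt Q$, so

$$\sum_{s\in S}h_s\big(x^+_{s,A_s}-\mathbf 1\{A_s=u\}\big)\le3\sqrt Q\,\mathbf 1\{S\ne\emptyset\}.\tag{10}$$

Moreover, $h_s\mathbf 1\{A_s=u\}\le\ell_{s,u}\mathbf 1\{A_s=u\}/x_{s,u}$, and the right side has conditional mean $\ell_{s,u}$. By (9) and the definition of $h_s$,

$$\ell_{s,i}-h_sx^+_{s,i}\le1-\frac{x^+_{s,i}}{\max\{x_{s,i},x^-_{s,i}\}}\le\Big(1-\frac{x^-_{s,i}}{x_{s,i}}\Big)_++\frac2{\alpha\sqrt{x_{s,i}}}.\tag{11}$$

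The last term has conditional mean at most $2\sqrt K/\alpha=2K/\sqrt Q$.

*Cost of delay.* Follow the quantity $\min\{1,x_i/x_{s,i}\}$ from round $s$ until just before report $s$ is processed. It starts at $1$, and its net decrease is the first term on the right of (11).

It can decrease only when another report $r$ with $A_r=i$ is processed, and then $r$ and $s$ overlap. By (9), that update multiplies $x_i$ by at least $1-h_r/\beta$. So the decrease is at most

$$\min\Big\{1,\frac{x^-_{r,i}}{x_{s,i}}\Big\}\frac{h_r}\beta\le\frac1\beta\min\Big\{\frac1{x_{r,i}},\frac1{x_{s,i}}\Big\}.$$

Each unordered pair is charged at most once, to the report that is processed second. Using the sampling probability of the later round in each pair, we obtain

$$\sum_{s\in S}\Big(1-\frac{x^-_{s,A_s}}{x_{s,A_s}}\Big)_+\le\frac1\beta\sum_{\substack{r<s\text{ in }S\\ r+d_r\ge s}}\frac{\mathbf 1\{A_s=A_r\}}{x_{s,A_r}}.$$

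Both $A_r$ and the event that $(r,s)$ occurs in this sum are determined before $A_s$ is drawn. The right side therefore has expectation $\mathbb E[N]/\beta$.

Combining this with (10) and (11), the expected regret on $S$ is at most
$$3\sqrt Q\Pr(S\neq\emptyset)+\frac{\mathbb E\big[2K|S|+N\ln K\big]}{\sqrt Q}\le5\sqrt Q\Pr(S\ne\emptyset).\qquad∎$$

## C Technical Details for Scale-Free MAB

We prove Theorem 6.1. Assume $K\le T$, since otherwise the trivial bound $2LT$ suffices. For a fixed arm $u$,

$$\ell_{t,A_t}-\ell_{t,u}\le(\bar\ell_{t,A_t}-\bar\ell_{t,u})+\int_0^L\mathbf 1\{\hat L_t\le z<\ell_{t,A_t}\}\,dz+\int_0^L\mathbf 1\{\hat L_t\le z<-\ell_{t,u}\}\,dz.\tag{12}$$

We sum each of the three terms over $t$.

### C.1 Bound for the Clipped Losses

Rounds with $\hat L_t=0$ contribute nothing. Each exploration or replay round contributes at most $2L$. The expected number of these rounds is
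$$\sum_t\gamma_t+\mathbb E\sum_t\eta_t\mathfrak d_t\le2\sqrt{KT}+\mathbb E\sqrt D.$$

Consider the copy of Base indexed by $(\lambda,Q)$. If its last call is in round $t$, then $K|S|+N\ln K\le Kt+\mathfrak D_t\ln K\le Q$. By Lemma 5.2, after rescaling, this copy contributes at most $10\lambda\sqrt Q$ times the probability that it is called.

Along any run, $\hat L_t$ and $\hat Q_t$ are nondecreasing. So $\lambda\sqrt Q$ grows by a factor of at least $\sqrt2$ from one called copy to the next. Also, $\hat L_T\le2L$ and $\hat Q_T\le2(KT+D\ln K)$. Summing the geometric series and applying Jensen's inequality, the first term of (12) contributes $O(L\sqrt{KT+\mathbb E[D]\ln K})$.

### C.2 Bound for the Learner's Clipping Error

Fix $z$. The rounds with $\hat L_t\le z<\ell_{t,A_t}$ overlap pairwise, because delivery of any one of them raises $\hat L$ above $z$ for good. By (2), the second term of (12) sums to at most $L(1+\sqrt{2D})$.

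### C.3 Bound for the Comparator's Clipping Error

Fix $z\ge0$ and consider the predictable set $Z=\{t:\hat L_t\le z<-\ell_{t,u}\}$. We bound $\mathbb E|Z|$, using $K/\gamma_T\le2\sqrt{KT}$.

*Nonnegative losses.* The set $Z$ is empty.

*Oblivious losses and delays.* List the rounds with $-\ell_{t,u}>z$ in order of delivery time. This list is deterministic. Each listed round plays $u$ through uniform exploration with probability at least $\gamma_T/K$, independently of the others. Let $s$ be the first listed round that does so.

The expected number of rounds listed before $s$ is at most $K/\gamma_T$, where we count the whole list if no such $s$ exists. Every other $t\in Z$ satisfies $t\le s+d_s\le t+d_t$, so these other rounds overlap pairwise. By (2),
$$\mathbb E|Z|\le2\sqrt{KT}+1+\sqrt{2D}.$$

*General case.* Let $N_t=|\{s\in Z:s<t,\ A_s=u\}|$. If $t\in Z$, all $N_t$ of these reports are still outstanding, since otherwise $\hat L_t>z$. So $u$ is played with conditional probability at least $\gamma_t/K+\eta_tN_t$. As $\gamma_t$ and $\eta_t$ are nonincreasing,

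$$\mathbb E|Z|\le\mathbb E\sum_{t\in Z}\frac{\mathbf 1\{A_t=u\}}{\gamma_t/K+\eta_tN_t}\le\mathbb E\sum_{N=0}^{T-1}\frac1{\gamma_T/K+\eta_TN}\le2\sqrt{KT}+(1+\ln T)\sqrt{8(1+\mathbb E[D])}.$$

Integrating over $z\in[0,L]$ and adding the bounds of C.1 and C.2 proves all three statements. ∎

## D Technical Details for Linear Bandits

### D.1 Proof of Theorem 7.1(a)

We may assume that $\mathcal C$ affinely spans $\mathbb R^n$. Otherwise we take coordinates on its affine hull, where the losses are affine functions. Write $\bar a=(1,a)$, and write the loss as $\ell_t(a)=\bar\ell_t^\top\bar a$. Let $e$ be the first basis vector of $\mathbb R^{n+1}$.

*The scheme.* Let $\mathcal M=\operatorname{conv}\{\bar a\bar a^\top:a\in\mathcal C\}$, and let $X_0$ maximize the determinant on $\mathcal M$. Set
$$\mathcal X=(1-1/T)\mathcal M+X_0/T,\qquad\Psi(X)=-\ln\det X.$$

Each $X\in\mathcal X$ is the second-moment matrix of $\bar A$ for some distribution of $A$ on $\mathcal C$. Denote the mean and covariance of that distribution by $\mu_X$ and $\Sigma_X$. Then $Xe=\bar\mu_X$, and the expected loss is $\bar\ell_t^\top Xe$. Replacing an action $u$ by $(1-1/T)\bar u\bar u^\top+X_0/T$ changes its total loss by at most $2$.

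Given $X_t$, draw $A_t$ from such a distribution. Let $\zeta_t$ be the indicator that the report is not blank, and set
$$g_t(Y)=\frac{\zeta_t}q\,\ell_t(A_t)\,\bar A_t^\top X_t^{-1}(X_t-Y)e.$$
Then $\mathbb E_tg_t(Y)=\bar\ell_t^\top(X_t-Y)e$, as required.

*The divergence.* We have
$$D_\Psi(Y,X)=\operatorname{tr}(X^{-1}Y)-(n+1)-\ln\det(X^{-1}Y).$$
Optimality of $X_0$ gives $\operatorname{tr}(X_0^{-1}Y)\le n+1$ on $\mathcal M$. Since $Y\succeq X_0/T$ on $\mathcal X$, we may take $C_1=(n+1)\ln T$.

Block inversion gives $\det X=\det\Sigma_X$ and $\bar a^\top X^{-1}\bar a=1+\|a-\mu_X\|^2_{\Sigma_X^{-1}}$. With $G=\Sigma_X^{-1}\Sigma_Y$, it follows that

$$D_\Psi(Y,X)=\|\mu_Y-\mu_X\|^2_{\Sigma_X^{-1}}+\big(\operatorname{tr}G-n-\ln\det G\big)\ge\|\mu_Y-\mu_X\|^2_{\Sigma_X^{-1}}.\tag{13}$$

*The conditions of Lemma 4.2.* Define
$$v(Y)=\frac{X_0^{-1/2}Ye}{\sqrt{n+1}},\qquad\xi_t=\frac{\zeta_t\sqrt{n+1}}q\,X_0^{1/2}\big(e-X_t^{-1}\bar A_t\big).$$

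Since $\bar\mu_Y\bar\mu_Y^\top\preceq Y$, we have $\|v(Y)\|^2\le\operatorname{tr}(X_0^{-1}Y)/(n+1)\le1$. Since $e^\top Ye=e^\top\bar A_t=1$, we have $g_t(Y)=\ell_t(A_t)\langle\xi_t,v(Y)\rangle$. This gives the first condition.

Using $\mathbb E_t\bar A_t=X_te$,
$$\mathbb E_t\xi_t\xi_t^\top=\frac{n+1}qX_0^{1/2}\big(X_t^{-1}-ee^\top\big)X_0^{1/2}\preceq\frac{(n+1)T}q\,I.$$
By the same identity and (13),
$$\mathbb E_t\langle\xi_t,v(Y)\rangle^2=\frac{\bar\mu_Y^\top X_t^{-1}\bar\mu_Y-1}q=\frac1q\|\mu_Y-\mu_{X_t}\|^2_{\Sigma_{X_t}^{-1}}\le\frac{D_\Psi(Y,X_t)}q.$$

Lemma 4.2 applies with $V=1/q$ and $m=n+1$. It gives $C_{\rm r}=1/(2q)$ and $C_{\rm b}=O(n\log T/q)$. Theorem 4.4 finishes the proof. ∎

### D.2 Proof of Theorem 7.1(b)

Here $\|\ell_t\|\le1$. Let $\mathcal X$ be the ball of radius $1-1/T$; this restriction costs at most $1$. Take $\Psi(x)=-\ln(1-\|x\|^2)$ and $x_0=0$, so $C_1=\ln T$. With $\rho=(1-\|y\|^2)/(1-\|x\|^2)$, direct expansion gives

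$$D_\Psi(y,x)=\frac{\|y-x\|^2}{1-\|x\|^2}+(\rho-1-\ln\rho)\ge\frac{\|y-x\|^2}{2(1-\|x\|)}.$$

With probability $\|x_t\|$, play $x_t/\|x_t\|$ and set $\hat\ell_t=0$. Otherwise, draw $A_t$ uniformly from the unit sphere and set $\hat\ell_t=n\langle\ell_t,A_t\rangle A_t/(1-\|x_t\|)$. Then $\mathbb E_tA_t=x_t$ and $\mathbb E_t\hat\ell_t=\ell_t$. The fourth moments of the sphere give, for every $w$,

$$\mathbb E_t\langle\hat\ell_t,w\rangle^2=\frac{n^2}{1-\|x_t\|}\cdot\frac{\|\ell_t\|^2\|w\|^2+2\langle\ell_t,w\rangle^2}{n(n+2)}\le\frac{3\|w\|^2}{1-\|x_t\|}.$$

Take $v(y)=(1,y)/\sqrt2$ and $\xi_t=\sqrt2\,(\langle\hat\ell_t,x_t\rangle,-\hat\ell_t)$, so that $g_t(y)=\langle\xi_t,v(y)\rangle$. The two displays show that Lemma 4.2 applies with $V=6$, $m=n+1$ and $\kappa=12T$. Theorem 4.4 gives the claim. ∎

### D.3 Proof of Proposition 7.2

We use the repeated-loss construction of Weinberger and Ordentlich (2002), but delay only the informative reports.

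Split the rounds into $nr$ intervals of length $b$, indexed by $(i,k)\in[n]\times[r]$. Throughout interval $(i,k)$, the loss vector is $\varepsilon_{i,k}$ times the $i$-th basis vector, where the $\varepsilon_{i,k}$ are independent uniform signs. Blank reports are delivered at once. All other reports are delivered at the end of their interval. For every choice of signs, $\mathbb E[D]=q(b-1)T/2$.

Within an interval, the learner's actions are independent of that interval's sign. Its expected loss, averaged over the signs, is therefore zero. The best action has total loss $-b\sum_i|\sum_k\varepsilon_{i,k}|$.

Khintchine's inequality gives $\mathbb E|\sum_{k\le r}\varepsilon_{i,k}|\ge\sqrt{r/2}$. Hence some choice of signs has
$$\mathfrak R_T\ge nb\sqrt{r/2}=\sqrt{nbT/2}\ge\sqrt{n\,\mathbb E[D]/q}.\qquad∎$$
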